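# Over-the-Air Federated Learning Under Fading and a Peak Power Limit: An Order-Optimal Recursion for the Optimality Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—In over-the-air federated learning (OTA-FL), a server learns from a noisy superposition of stochastic gradients. Adhikary and Mehta bounded the optimality gap of OTA-FL under the Polyak–Łojasiewicz inequality without assuming bounded gradients. We replace their bound with a recursion that incorporates the peak power limit, holds for every channel sequence, and allows gradient noise of infinite variance. A causal, closed-form choice of transmit powers and receiver scaling achieves it. For large condition numbers and model dimensions, we prove that the recursion is optimal up to universal constants, even among nonlinear memoryless transmitters and arbitrary servers. It shows that the coherent gain of $K$ devices falls from $K^2$ to $K$ as training proceeds. The resulting iteration count can be smaller, by a factor of order $K$, than any count that the earlier bound certifies.**

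***Index Terms*—Federated learning, over-the-air computation, fading, peak power, Polyak–Łojasiewicz inequality, minimax rate.**

## I. Introduction

Federated learning trains one model from data held by many devices. In its over-the-air form (OTA-FL), all devices send their stochastic gradients at once, and the channel adds them. The amplifier of each device limits its power. A large gradient or a deep fade therefore forces the device either to distort its contribution or to make all devices scale down. The central question is how fast the optimality gap can decrease under this limit.

Three lines of work bear on this question.

- *Upper Bounds for OTA-FL [1]–[5]:* Power control under the Polyak–Łojasiewicz (PL) inequality is studied in [2], and an $\mathcal O(1/N)$ rate after $N$ iterations is proved for strongly convex losses in [3]. Both bound the gradients or their second moments. Non-convex losses and heterogeneous devices are treated in [4], [5]. The closest work is that of Adhikary and Mehta [1]. Their main theorem needs only smoothness, the PL inequality, and unbiased gradients of finite variance.
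- *Lower Bounds for Noisy Channels [6], [7]:* These concern convex losses with bounded gradient estimates, over channels without fading.
- *Optimization Without a Channel [8]–[14]:* The classical PL rates appear in [8], and the constant in the contraction factor is sharpened in [9], [10]. Lower bounds are given in [11] for exact gradients under the PL inequality and in [12] for stochastic non-convex problems. Clipping under heavy-tailed noise is analyzed in [13], [14].

The theorem in [1] leaves three issues open. Its proof requires aggregation weights that do not depend on the batches, which excludes clipping. Under a peak power limit, its residual error still contains the random gradient norms. It also has no converse.

### A. Contributions

- *Optimality Gap Bound:* Theorem 1 gives a closed recursion that depends on the channels through two sums per iteration. It needs only a finite noise moment of some order $\nu\in(1,2]$.
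- *Converse:* Theorem 2 shows that the same recursion, with different universal constants, is a lower bound for every channel sequence.
- *Consequences:* We determine when an error floor is avoidable, the optimal decay of the gap, and the iteration complexity for equal channels. We also prove a factor-$K$ separation from the bound in [1].

**Table I. Comparison with the closest results**

| Work | Loss | Gradient assumption | Fading | Converse |
|---|---|---|---|---|
| [2] | PL | Bounded | Yes | No |
| [6], [7] | Convex | Bounded | No | Yes |
| [1] | PL | Finite noise variance | Yes | No |
| This paper | PL | Finite $\nu$th noise moment | Yes | Yes |

### B. Organization and Notations

Section II describes the model. Sections III and IV give the upper and lower bounds. Section V develops their consequences, and Section VI concludes. Proofs are in the Appendix.

*Notations:* The Euclidean norm is $\|\cdot\|$, and $(x)_+=\max\{x,0\}$. The symbol $C$ denotes a universal constant that may change between occurrences. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

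## II. System Model

There are $K\ge2$ devices. In iteration $n$, the server broadcasts $w(n)\in\mathbb R^M$ without error, starting from $w(0)=0$. Device $k$ computes a stochastic gradient $g_k(n)$ of the loss $F$. It compensates for the phase of its channel $h_k(n)$ and transmits $\sqrt{MP_{\max}}\,x_k(n)$. The normalized in-phase received signal is

$$y(n)=\sum_{k=1}^K\sqrt{\rho_k(n)}\,x_k(n)+z(n),\qquad \|x_k(n)\|\le1. \tag{1}$$

Here $\rho_k(n)=2P_{\max}|h_k(n)|^2/\sigma^2$ is the peak signal-to-noise ratio (SNR), and $\sigma^2$ is the complex noise variance. The vectors $z(n)\sim\mathcal N(0,I_M/M)$ are independent. The channel sequence is arbitrary, and we condition on it unless stated otherwise.

We consider two classes of schemes.

1. In a *linear scheme*, $x_k(n)$ is a non-negative multiple of $g_k(n)$, and $w(n)-w(n+1)$ is a non-negative multiple of $y(n)$. The multiples may depend on the channel gains and the gradient norms. This is the model of [1].
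2. In a *general scheme*, all parties know the problem parameters, the whole channel sequence, a shared random seed, and all past received signals. All norms $\|g_k(n)\|$ become public before transmission. The model $w(n)$ is any measurable function of the public information. The signal $x_k(n)$ is any measurable function of this information and $g_k(n)$, subject to (1).

Every linear scheme is a general scheme. In both classes, a device keeps no private record of its earlier gradients.

## III. Convergence Analysis and the Descent Rate

Let $F^*=\inf F$ and $G(n)=\mathbb E[F(w(n))-F^*]$. We assume that $F$ is differentiable, that $G(0)\le\Delta$ for some $\Delta>0$, and the following.

1. *Smoothness:* $F(w')\le F(w)+\nabla F(w)^T(w'-w)+\frac L2\|w'-w\|^2$.
2. *PL Inequality:* $\|\nabla F(w)\|^2\ge2\delta(F(w)-F^*)$, where $0<\delta\le L$. We write $\kappa=L/\delta$.
3. *Finite Noise Moment:* Given the past, the errors $\xi_k=g_k(n)-\nabla F(w(n))$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_k\|^\nu\le\psi^\nu$, where $1<\nu\le2$.

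The assumptions of [1] are the case $\nu=2$, with $\psi^2$ equal to the batch variance divided by the batch size.

For comparison, consider the update $w(n+1)=w(n)-\eta(\sum_k\pi_kg_k(n)+\mu z(n))$. Suppose that the effective learning rate $\eta\in(0,2/L)$ and the probability vector $\pi$ do not depend on the batches. In our notation, [1, Theorem 1] reads

$$G(n+1)\le(1-2\delta\eta+\delta L\eta^2)G(n)+\frac{L\eta^2}{2}\left(\psi^2\|\pi\|^2+\mathbb E[\mu^2]\right). \tag{2}$$

We have averaged $\mu^2$ because the power limit requires $\mu\ge\max_k\pi_k\|g_k(n)\|/\sqrt{\rho_k(n)}$.

### A. The Descent Rate

Define

$$\tau_k(n)=\min\{1,\sqrt{\rho_k(n)}\},\qquad A_n=\sum_k\tau_k(n),\qquad S_n=\sum_k\tau_k^2(n).$$

For a gap level $U>0$, let

$$q(U)=\min\left\{1,\left(\frac{\delta U}{\psi^2}\right)^{\theta}\right\},\qquad \theta=\frac{\nu}{2(\nu-1)},$$

with $q(U)=1$ if $\psi=0$. The *descent rate* in iteration $n$ is

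$$R_n(U)=\min\Big\{1,\ \max\big\{q(U)S_n,\ q^2(U)A_n^2\big\}\Big\}. \tag{3}$$

For $c>0$, it generates the sequence

$$U_0^{[c]}=\Delta,\qquad U_{n+1}^{[c]}=U_n^{[c]}\exp\left(-\frac c\kappa R_n\big(U_n^{[c]}\big)\right). \tag{4}$$

*Interpretation:* At level $U$, the PL inequality guarantees a gradient of norm about $\sqrt{\delta U}$. Assumption 3 allows such a component to appear in a device's batch with probability only $q(U)$. If only the devices that observe it can transmit it, their mean combined SNR is about $qS_n+q^2A_n^2$, after each SNR is capped at one.

### B. Relative Clipping Descent

An iteration of *relative clipping descent* (RCD) at level $U$ is as follows. We suppress $n$ and write $q=q(U)$ and $R=R_n(U)$. The iteration is skipped if $S=0$.

1. Set $\lambda=\sqrt{\delta U}/q$ and $\Lambda=2\lambda+\min\{\|g_1\|,\|g_2\|\}$. Device $k$ forms $\tilde g_k=\min\{1,\Lambda/\|g_k\|\}\,g_k$.
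2. Set $\pi_k=\tau_k^2/S$ if $qS\ge q^2A^2$, and $\pi_k=\tau_k/A$ otherwise.
3. Set $\mu=\max_{k:\pi_k>0}\pi_k\|\tilde g_k\|/\sqrt{\rho_k}$. Device $k$ sends $x_k=\pi_k\tilde g_k/(\mu\sqrt{\rho_k})$. It is silent if $\pi_k=0$ or $\mu=0$.
4. The server forms $\hat g=\mu y=\sum_k\pi_k\tilde g_k+\mu z$ and sets $w(n+1)=w(n)-\frac{R}{30L}\hat g$.

RCD is a linear scheme and always meets the power limit. Besides the channel sums, it needs three scalars per iteration: two norms and one maximum. The maximum can be found with the timer scheme of [15], as in [1]. Unlike the algorithm in [1], RCD uses the values of $\delta$, $\psi$, $\nu$, and $\Delta$.

Clipping to trade bias against variance is standard [13], [14], and thresholds based on observed norms appear in [16]. Adding the smaller of two norms to the threshold has a specific purpose here. It makes the bias bound independent of $\|\nabla F\|$, while keeping $\mathbb E[\Lambda^2]$ finite even when $\nu<2$.

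**Lemma 1:** Let $b=\sqrt{\delta U}$, $D=\|\nabla F(w(n))\|$, and $S>0$. Given the past,

$$\|\mathbb E[\hat g]-\nabla F(w(n))\|\le3b,\qquad \mathbb E\|\hat g\|^2\le\frac{15(D+3b)^2}{R}.$$

*Proof:* See Appendix A. ∎

**Theorem 1:** For every dimension and every channel sequence, an iteration of RCD at a deterministic level $U$ satisfies

$$G(n+1)\le\left(1-\frac{R_n(U)}{30\kappa}\right)G(n)+\frac{3R_n(U)}{4\kappa}\,U. \tag{5}$$

With the causal choice $U=U_n^{[1/60]}$ in iteration $n$,

$$G(N)\le45\,U_N^{[1/60]}\qquad\text{for all }N. \tag{6}$$

*Proof:* See Appendix B. ∎

*Comment:* The right side of (6) involves no gradient norm and no inverse channel gain. A deep fade at one device lowers each of $A_n$ and $S_n$ by at most one.

## IV. Optimality of the Descent Rate

**Theorem 2:** There are universal constants $c_1,C_1,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $M\ge C_1(N+\kappa)\ln(N+\kappa)$. For every channel sequence and every general scheme, there is an instance satisfying the assumptions of Section III for which

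$$\Pr\left(F(w(N))-F^*\ge c_1U_N^{[C_1]}\right)\ge\frac12.$$

Moreover, $\nabla F$ is $L$-Lipschitz in this instance.

*Proof:* See Appendix E, which uses the two lemmas below. ∎

Let $\mathcal G(N)$ be the supremum over $M$ of the minimax value of $G(N)$ over general schemes and instances. For $\kappa\ge\kappa_0$, the two theorems give

$$\frac{c_1}{2}\,U_N^{[C_1]}\le\mathcal G(N)\le45\,U_N^{[1/60]}. \tag{7}$$

### A. A Hard Loss Function

We use a chain with geometrically decreasing scales, as in [11]. The next link is hidden by Bernoulli noise, as in [12], [13]. A noisy channel requires a further ingredient: each link must cost order $M$ nats to communicate, although all links share $M$ coordinates. We achieve this by reusing one large block of coordinates for every link.

Split $w$ into blocks $w_0\in\mathbb R^{M-Td}$ and $w_1,\dots,w_T\in\mathbb R^d$. For an integer $\ell\ge1$, choose scales with $s_i^2=s_1^2e^{-(i-1)/\ell}$. Link $i$ has two unit vectors, $u_i\in\mathbb R^{M-Td}$ and $v_i\in\mathbb R^d$, which we call its *keys*. Let

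$$t_i=\|w_0/s_i-u_i\|,\qquad r_i=\|w_i/s_i-v_i\|.$$

Fix smooth functions on $[0,\infty)$ as follows.

- $\chi$ is non-increasing, equals $1$ on $[0,1/8]$, and equals $0$ on $[1/4,\infty)$.
- $\phi$ is non-decreasing, equals $r^2/2$ on $[0,1/4]$, and is constant on $[1/2,\infty)$.
- $\Phi(r)=64\phi(r/8)$. It equals $r^2/2$ on $[0,2]$, and its maximum is denoted by $\Phi_\infty$.

With $a_i=\chi(r_i)$, define

$$\omega_i=(1-a_i)\prod_{j<i}a_j,\qquad \gamma_i=16s_i^2\big[\Phi(t_i)+\chi(t_i)\Phi(r_i)+(1-\chi(t_i))\Phi_\infty\big],$$

$$f(w)=\frac12\|w\|^2+\Theta\sum_{i=1}^Ts_i^2\phi(r_i)+\Gamma(w),\qquad \Gamma=\sum_{i=1}^T\omega_i\gamma_i. \tag{8}$$

The weights $\omega_i$ select the first unfinished link. The term $\gamma_i$ draws $w_0$ toward $s_iu_i$, and it discloses $v_i$ only when $w_0$ is close to that point.

**Lemma 2:** There are universal constants $\Theta$ and $C_0\ge1$ such that, for all keys:

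(a) $\nabla f$ is $C_0$-Lipschitz, and $\|\nabla(\omega_i\gamma_i)\|\le C_0s_i$.

(b) $f-f^*\le C_0\ell\|\nabla f\|^2$ everywhere.

(c) $f(0)-f^*\le C_0\ell s_1^2$, and $f(w)-f^*\ge\sum_{i:r_i\ge1/4}s_i^2$.

*Proof:* See Appendix C. ∎

### B. Information Carried by the Norms

The public norms reveal exact inner products with a key. The next lemma shows that a limited number of these does not locate it.

**Lemma 3:** Let $u$ be uniform on the unit sphere of $\mathbb R^{d'}$. Choose $m\le d'/2$ vectors in turn, each as a function of independent randomness and the inner products of $u$ with the earlier vectors. The probability that their span is at distance less than $1/2$ from $u$ is at most $e^{-d'/20}$.

*Proof:* See Appendix D. ∎

## V. Consequences and Benchmarking

### A. Error Floor and Iteration Complexity

**Corollary 1:** Let $\kappa\ge\kappa_0$, $\psi>0$, and $\Sigma_N=\sum_{n<N}\sum_k\min\{1,\rho_k(n)\}$. Then $\mathcal G(N)\to0$ if and only if $\Sigma_N\to\infty$. In that case, for all sufficiently large $N$,

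$$\mathcal G(N)\asymp\frac{\psi^2}{\delta}\left(\frac{\kappa}{\Sigma_N}\right)^{2(\nu-1)/\nu}. \tag{9}$$

**Corollary 2:** Let $\kappa\ge\kappa_0$, $\nu=2$, $\rho_k(n)=\rho>0$, and $\bar\rho=\min\{1,\rho\}$. If $\epsilon/\Delta$ is below a universal constant, the least $N$ with $\mathcal G(N)\le\epsilon$ satisfies

$$N\asymp\kappa\left(1+\frac1{K^2\bar\rho}\right)\ln\frac\Delta\epsilon+\frac{\kappa}{\bar\rho\,Kq(\epsilon)\,(1+Kq(\epsilon))}. \tag{10}$$

*Proof:* Both corollaries are proved in Appendix F. ∎

*Comment:* In the setting of Corollary 2, the descent rate is $\min\{1,\bar\rho K^2q^2\}$ while the gap exceeds $\psi^2/(K\delta)$. Below this level it is $\bar\rho Kq$. Thus, the coherent gain $K^2$ is available early in training, but no general scheme retains it at high accuracy in the worst case.

### B. Comparison With the Earlier Bound

**Proposition 1:** Let $\nu=2$, $\psi>0$, and $\rho_k(n)=\rho>0$. There is a noise law satisfying Assumption 3 with the following property. For any batch-independent choices of $\eta$ and $\pi$, and any $\mu$ that meets the power limit, the bound $\bar G_N$ obtained by iterating (2) from $\Delta$ satisfies

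$$\bar G_N\ge\left(\frac1\Delta+\frac{6\delta^2K\rho N}{L\psi^2}\right)^{-1}.$$

*Proof:* See Appendix G. ∎

*Low SNR:* Take $\rho=1/K^2$ and $\epsilon=\psi^2/\delta\le\Delta/2$. However it is tuned, (2) needs at least $\kappa K/12$ iterations to certify a gap of $\epsilon$. Theorem 1 needs $\mathcal O(\kappa\ln(\Delta/\epsilon))$ iterations, independently of $K$.

*Rayleigh Fading:* Let the $\rho_k(n)$ be independent and exponential with mean $\rho$. Then $\Sigma_N/N\to K\rho(1-e^{-1/\rho})$ almost surely. For $\nu=2$ and almost every channel sequence, (9) becomes

$$\mathcal G(N)\asymp\frac{L\psi^2}{\delta^2KN\min\{1,\rho\}}.$$

Since $U_N^{[1/60]}\le\Delta$, dominated convergence shows that the fading-averaged gap of RCD also tends to zero.

The controlled descent algorithm of [1] uses $\pi_k=1/K$ and the smallest feasible $\mu$. For $F(w)=\frac L2\|w-w^*\|^2$ with $w^*\ne0$ and exact gradients, it yields

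$$G(n+1)=\left[(1-L\eta)^2+\frac{L^2\eta^2}{K^2\min_k\rho_k(n)}\right]G(n).$$

Its fading-averaged gap is therefore infinite for every $N\ge1$, because $\mathbb E[1/\rho_k(n)]=\infty$.

## VI. Conclusion

One scalar recursion describes, up to universal constants, the best worst-case optimality gap of peak-power-limited OTA-FL under the PL inequality. A causal linear scheme achieves it for every channel sequence, including when the gradient noise has infinite variance.

The constants are not optimized, and (2) can be numerically smaller when all channels are strong. The converse requires large $\kappa$ and $M$. It is a statement about the class of gradient estimates in Assumption 3, which, as in [1], have a common mean across devices. Heterogeneous means and devices that store past gradients are outside its scope.

## Appendix

### A. Proof of Lemma 1

The definitions of $q$ and $\lambda=b/q$ give $b\le\lambda$ and $\psi^\nu\le b\lambda^{\nu-1}$. Hence $\psi\le\lambda$ and $\psi^2\le b\lambda=b^2/q$. Let $X=\min\{\|\xi_1\|,\|\xi_2\|\}$. Assumption 3 gives

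$$\mathbb E(\|\xi_k\|-\lambda)_+\le\psi^\nu\lambda^{1-\nu}\le b,\qquad \mathbb E\min\{\|\xi_k\|,2\lambda\}^2\le\psi^\nu(2\lambda)^{2-\nu}\le\frac{2b^2}{q}.$$

By independence, $\mathbb E[X^2]\le\mathbb E\|\xi_1\|\,\mathbb E\|\xi_2\|\le\psi^2$.

*(a) Bias:* Since $\|g_k\|-\|g_j\|\le\|\xi_k\|+\|\xi_j\|$,

$$\|g_k-\tilde g_k\|=(\|g_k\|-\Lambda)_+\le(\|\xi_k\|-\lambda)_++\sum_{j=1}^2(\|\xi_j\|-\lambda)_+.$$

The right side has mean at most $3b$. Averaging with the weights $\pi_k$ proves the first claim, because $z$ is centered and independent of $\mu$.

*(b) Individual Second Moments:* Write $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$ and $H=D+3b$. We have $\Lambda\le D+2\lambda+X$ and $\|\tilde g_k\|\le D+\min\{\|\xi_k\|,2\lambda\}+X$. Minkowski's inequality gives

$$|\Lambda|_2\le H/q,\qquad |\tilde g_k|_2\le H/\sqrt q.$$

Both choices of weights satisfy

$$\|\pi\|^2/q\le1/R,\qquad \mathbb E[\mu^2]\le H^2/R. \tag{11}$$

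Indeed, if $\pi_k=\tau_k^2/S$, then $R\le qS$, $\|\pi\|^2\le1/S$, and $\mu^2\le S^{-2}\sum_k\tau_k^2\|\tilde g_k\|^2$. If $\pi_k=\tau_k/A$, then $R=\min\{1,q^2A^2\}\le qA$, $\|\pi\|^2\le1/A$, and $\mu\le\Lambda/A$.

*(c) The Aggregate:* Given $(g_1,g_2)$, the vectors $\tilde g_k$ with $k\ge3$ are independent. Their conditional means have norm at most $D+\mathbb E(\|g_k\|-\lambda)_+\le2D+b$. Separating these means from the centered parts gives

$$\Big|\sum_k\pi_k\tilde g_k\Big|_2\le2D+b+\Big[\pi_1+\pi_2+\Big(\sum_{k\ge3}\pi_k^2\Big)^{1/2}\Big]\frac H{\sqrt q}\le\frac{(2+\sqrt3)H}{\sqrt R}.$$

The last step uses the Cauchy–Schwarz inequality, (11), and $R\le1$. The receiver noise adds $\mathbb E[\mu^2]$ to the second moment, and $(2+\sqrt3)^2+1<15$.

### B. Proof of Theorem 1

There is nothing to prove in (5) if $S=0$. Otherwise, let $\eta=R/(30L)$. Smoothness and Lemma 1 give, conditionally on the past,

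$$\mathbb E[F(w(n+1))]-F(w(n))\le-\eta\left[D^2-3bD-\tfrac14(D+3b)^2\right]\le-\frac\eta2D^2+\frac{45}{2}\eta b^2.$$

The second inequality is equivalent to $(D-9b)^2\ge0$. Applying the PL inequality and averaging proves (5).

Now suppose that $G(n)\le45U$ for $U=U_n^{[1/60]}$. Then (5) gives $G(n+1)\le45U(1-R/(60\kappa))\le45U_{n+1}^{[1/60]}$. Induction proves (6).

### C. Proof of Lemma 2

*(a) Derivative Bounds:* The constants in the bounds on $\Gamma$ below do not depend on $\Theta$. Since $1-\chi$ is non-negative with bounded second derivative, $|\chi'|^2\le C(1-\chi)$. Thus

$$\|\nabla a_j\|^2\le\frac{C(1-a_j)}{s_j^2},\quad \|\nabla^2a_j\|\le\frac C{s_j^2},\quad 0\le\gamma_i\le Cs_i^2,\quad \|\nabla\gamma_i\|\le Cs_i,\quad \|\nabla^2\gamma_i\|\le C.$$

The functions $a_j$ depend on disjoint blocks.

Let $P_j=\prod_{m<j}a_m$ and, for $j<l$, let $P_{jl}=\prod_{m<l,\,m\ne j}a_m$. Consider independent trials with success probabilities $a_j$. Summing over the positions of the first failure, and of the first two failures, gives

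$$\sum_j(1-a_j)P_j\le1,\qquad \sum_{j<l}(1-a_j)(1-a_l)P_{jl}\le1. \tag{12}$$

Let $\partial_j$ denote the derivative with respect to $a_j$. Each $\omega_i$ is affine in each $a_j$ and does not involve $a_j$ for $j>i$. Direct differentiation gives $\sum_i|\partial_j\omega_i|\le2P_j$ and $\sum_i|\partial_j\partial_l\omega_i|\le2P_{jl}$.

The Hessian of $\Gamma$ consists of the following terms, together with the transposes of the last two.

1. The term $\sum_i\omega_i\nabla^2\gamma_i$ has norm at most $C$.
2. The term $\sum_j(\sum_i\gamma_i\partial_j\omega_i)\nabla^2a_j$ is block diagonal, and each block has norm at most $C$.
3. The term $\sum_j\nabla a_j(\sum_i\partial_j\omega_i\nabla\gamma_i)^T$ has squared Frobenius norm at most $C\sum_j(1-a_j)P_j^2$.
4. The term $\sum_{j<l}(\sum_i\gamma_i\partial_j\partial_l\omega_i)\nabla a_j\nabla a_l^T$ has squared Frobenius norm at most $C\sum_{j<l}(1-a_j)(1-a_l)P_{jl}^2$.

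These bounds use the fact that the scales decrease. By (12), $\|\nabla^2\Gamma\|\le C$. The remaining part of $f$ has a block-diagonal Hessian of norm at most $1+C\Theta$.

Next,

$$\|\nabla\omega_i\|^2\le\frac{C}{s_i^2}\Big[1+\sum_{j<i}(1-a_j)P_{ji}\Big]\le\frac{2C}{s_i^2},$$

because the sum is the probability of exactly one failure before trial $i$. Hence $\|\nabla(\omega_i\gamma_i)\|\le Cs_i$.

*(b) Minimum Value:* Let $f_i=\frac12\|w_i\|^2+\Theta s_i^2\phi(r_i)$, and take $\Theta\ge48$. On $\{r_i\le1/4\}$, this is a quadratic with Hessian $(1+\Theta)I$. Its minimum $f_i^*<s_i^2/2$ is attained at a point with $r_i=1/(1+\Theta)<1/8$. On $\{r_i\ge1/4\}$, we have $f_i\ge\Theta s_i^2/32\ge f_i^*+s_i^2$.

The function $\Gamma$ is non-negative and vanishes when every $r_i\le1/8$. Therefore

$$f-f^*=\tfrac12\|w_0\|^2+\sum_i(f_i-f_i^*)+\Gamma. \tag{13}$$

Together with $\sum_{j\ge i}s_j^2\le2\ell s_i^2$, this proves part (c) of the lemma.

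*(c) PL Inequality:* If every $r_i\le1/8$, then $\Gamma=0$ and $\nabla\Gamma=0$, so $f-f^*\le\frac12\|\nabla f\|^2$.

Otherwise, let $i$ be the first index with $r_i>1/8$. For $j<i$, we have $\omega_j=0$ and $\nabla a_j=0$. Hence $\nabla_{w_j}\Gamma=0$ for $1\le j<i$. The derivative bounds and (12) also give $\Gamma\le Cs_i^2$ and $\|\nabla\Gamma\|\le Cs_i$. We claim that

$$\|\nabla f\|\ge s_i. \tag{14}$$

- Suppose that $r_i\le1/4$. Then $\|\nabla_{w_i}f\|\ge s_i(\Theta/8-5/4-C)$. We fix $\Theta$ so that this is at least $s_i$.
- Suppose that $r_i>1/4$ and $t_i\ge1/8$. Then $\nabla\Gamma=\nabla\gamma_i$. The derivative of $f$ in block $0$ along the unit vector $(w_0/s_i-u_i)/t_i$ is at least $s_i[t_i-1+16\Phi'(t_i)]$, since $\chi'(t_i)(\Phi(r_i)-\Phi_\infty)\ge0$. The bracket equals $17t_i-1\ge1$ for $t_i\le2$, and it is at least $1$ for $t_i>2$.
- Suppose that $r_i>1/4$ and $t_i<1/8$. Again $\nabla\Gamma=\nabla\gamma_i$, and now $\chi(t_i)=1$. The corresponding derivative in block $i$ is at least $s_i[r_i-1+16\Phi'(r_i)]\ge s_i$.

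This proves (14). In (13), the blocks $1,\dots,i-1$ contribute at most $\|\nabla f\|^2$. With $w'=(w_0,w_i,\dots,w_T)$, the other terms contribute at most $\frac12\|w'\|^2+C\ell s_i^2$. Moreover, $\|\nabla_{w'}f-w'\|^2\le C\ell s_i^2$. Thus $f-f^*\le C(\|\nabla f\|^2+\ell s_i^2)$, and (14) proves part (b) of the lemma.

### D. Proof of Lemma 3

Orthonormalize the vectors as they are chosen. Whenever a vector lies in the current span, add an arbitrary new direction instead. Given the inner products so far, the component of $u$ orthogonal to the current span is uniform on a sphere in that complement. By induction, the $m$ coordinates of $u$ in the resulting basis have the law of its first $m$ standard coordinates.

The event in the lemma requires their squares to sum to more than $3/4$. Let $Y$ and $Y'$ be independent chi-squared variables with $m$ and $d'-m$ degrees of freedom. The probability is then at most

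$$\Pr(Y>3Y')\le\mathbb E\big[e^{(Y-3Y')/4}\big]=2^{m/2}(2/5)^{(d'-m)/2}\le(4/5)^{d'/4}\le e^{-d'/20}.$$

### E. Proof of Theorem 2

*(a) The Instance:* Let $\ell=\lfloor\kappa/(2C_0^2)\rfloor$. For large enough $\kappa_0$, we have $\ell\ge161$ and $\ell\ge\kappa/(4C_0^2)$. Set

$$T=N+\ell,\quad d=\lceil20\ln(8(N+1)T)\rceil,\quad W_i=\Delta e^{-(i-1)/\ell},\quad s_i=\frac{\sqrt{\delta W_i}}{2L},\quad q_i=q(W_i).$$

Choose $C_1\ge1280C_0^2$ large enough that the hypothesis on $M$ implies $M\ge2Td$. Draw all keys independently and uniformly from their spheres.

Let $F=(L/C_0)f$. By Lemma 2, $\nabla F$ is $L$-Lipschitz, and

$$F-F^*\le\frac{C_0^2\ell}{L}\|\nabla F\|^2\le\frac{\|\nabla F\|^2}{2\delta},\qquad F(0)-F^*\le L\ell s_1^2\le\Delta.$$

Let $J=J(w)$ be the first index with $r_J\ge1/4$. Let $\zeta_{k,n}$ be independent and uniform on $[0,1]$. At $w=w(n)$, device $k$ obtains

$$g_k(n)=\nabla F(w)+\left(\frac{\mathbf 1\{\zeta_{k,n}\le q_J\}}{q_J}-1\right)\frac L{C_0}\nabla(\omega_J\gamma_J)(w). \tag{15}$$

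The index $J$ is held fixed when differentiating. If there is no such index, the gradient is exact.

The errors are independent and centered, and they vanish if $q_J=1$. If $q_J<1$, their $\nu$th moment is at most

$$2q_J^{1-\nu}(Ls_J)^\nu\le q_J^{1-\nu}(\delta W_J)^{\nu/2}=\psi^\nu.$$

Thus every choice of keys gives a valid instance.

*(b) A Clock:* Define

$$Z_n(q)=\min\Big\{1,\Big(\sum_k\mathbf 1\{\zeta_{k,n}\le q\}\sqrt{\rho_k(n)}\Big)^2\Big\}.$$

This is non-decreasing in $q$ and is unchanged if $\sqrt{\rho_k(n)}$ is replaced by $\tau_k(n)$. Hence

$$\mathbb E[Z_n(q(U))]\le\min\{1,\ q(U)S_n+q^2(U)A_n^2\}\le2R_n(U). \tag{16}$$

Set $i(0)=1$, and call the times with $i(n)=i$ *phase* $i$. If $i(n)=i$ and the sum of $Z_m(q_i)$ over the times $m\le n$ of this phase exceeds $1/80$, set $i(n+1)=i+1$. Otherwise set $i(n+1)=i$. The clock $i(n)$ is a function of the variables $\zeta_{k,n}$ alone, and $i(N)\le N+1$.

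*(c) The Scheme Does Not Outrun the Clock:* Call $w(n)$ *blind* if $t_{i(n)}\ge1/2$ and $r_j\ge1/2$ for all $j\ge i(n)$. Condition on the seed and on all $\zeta_{k,n}$, so that the phases are deterministic. We show that $w(0),\dots,w(N)$ are all blind with probability at least $3/4$.

Consider an auxiliary run with modified gradients. In phase $i$, we replace $r_j$ by $\infty$ for $j\ge i$, and $\chi(t_i)$ by $0$, in (8) and (15). The modified gradients depend only on $u_i$ and the keys of earlier links. They agree with (15) at blind points. The two runs therefore agree up to and including the first point that is not blind, and it suffices to study the auxiliary run.

In this run, $w(n)$ is independent of $v_j$ for $j\ge i(n)$. Apply Lemma 3 with $m=1$. The probability that $r_j<1/2$ for some such pair $(n,j)$ is at most $(N+1)Te^{-d/20}\le1/8$.

Next, fix a phase $i$, and let $n_0,\dots,n_1$ be its times up to $N$. Condition also on the earlier keys and the history before $n_0$. The key $u_i$ is still uniform. Let $\mathcal E$ be the event that $t_i<1/2$ at one of $w(n_0),\dots,w(n_1)$. These points are determined by the iterations $n_0,\dots,n_1-1$. The clock does not advance in those iterations, so

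$$\sum_{n=n_0}^{n_1-1}\Big(\sum_k\mathbf 1\{\zeta_{k,n}\le q_i\}\sqrt{\rho_k(n)}\Big)^2\le\frac1{80}. \tag{17}$$

If $J(w(n))<i$, then $\omega_i$ and $\nabla\omega_i$ vanish at $w(n)$, and the gradients there do not involve $u_i$. If $J(w(n))=i$, then

$$g_k(n)=g^\circ+\mathbf 1\{\zeta_{k,n}\le q_i\}\frac{16Ls_i^2}{C_0q_i}\nabla\big[\omega_i(\Phi(t_i)+\Phi_\infty)\big],$$

where $g^\circ$ is determined by $w(n)$ and the earlier keys. Call the devices with indicator $1$ *informed*. Expanding the squared norm shows that $\|g_k(n)\|$ involves $u_i$ only through its inner products with block $0$ of $w(n)$ and block $0$ of $g^\circ$.

Let $\mathsf P$ be the joint law of $u_i$ and the received signals in these iterations. Let $\mathsf Q$ be the corresponding law when informed devices send zero but their norms are still published.

Under $\mathsf Q$, the run accesses $u_i$ only through adaptively chosen inner products. After including block $0$ of each of $w(n_0),\dots,w(n_1)$, there are at most $2(N+1)$ of these. The dimension of $u_i$ is at least $M/2\ge4(N+1)$. Lemma 3 gives $\mathsf Q(\mathcal E)\le e^{-M/40}$.

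Given $u_i$ and the past, $y(n)$ is Gaussian with covariance $I_M/M$ under both laws. The means differ by a vector $\beta_n$, and (1) and (17) give $\sum_n\|\beta_n\|^2\le1/80$. With $z(n)$ denoting the noise under $\mathsf Q$,

$$\left(\frac{d\mathsf P}{d\mathsf Q}\right)^2=\exp\Big(\sum_n\big[2M\beta_n^Tz(n)-2M\|\beta_n\|^2\big]\Big)\exp\Big(M\sum_n\|\beta_n\|^2\Big).$$

The first factor has mean one by successive conditioning. The Cauchy–Schwarz inequality now gives

$$\mathsf P(\mathcal E)\le\big(e^{M/80}e^{-M/40}\big)^{1/2}=e^{-M/160}.$$

There are at most $N+1$ phases, and $(N+1)e^{-M/160}\le1/8$ because $M\ge2Td$. This proves the claim.

*(d) The Clock Follows the Recursion:* Let $V_n=U_n^{[C_1]}$ and $j_n=1+\ell\ln(\Delta/V_n)$. Then $i\ge j_n$ implies $q_i\le q(V_n)$. Also,

$$j_{n+1}-j_n=\frac{C_1\ell}{\kappa}R_n(V_n)\ge320R_n(V_n). \tag{18}$$

The variables $Z_n^*=Z_n(q(V_n))$ are independent and lie in $[0,1]$. By (16), $\mathbb E[e^{Z_n^*}]\le1+2\mathbb E[Z_n^*]\le e^{4R_n(V_n)}$. Apply the maximal inequality for non-negative supermartingales, running backward from time $N-1$. With probability at least $1-e^{-2}$,

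$$\sum_{n=m}^{N-1}Z_n^*\le2+4\sum_{n=m}^{N-1}R_n(V_n)\qquad\text{for all }m\le N. \tag{19}$$

Assume (19), and let $m\le N$ be the last time with $i(m)\le j_m$. It exists because $i(0)=j_0$. For $m<n<N$, we have $Z_n(q_{i(n)})\le Z_n^*$. The phases $i(m)+1,\dots,i(N)-1$ lie within this range, and each accumulates more than $1/80$. By (18) and (19),

$$i(N)-i(m)-1\le80\sum_{n=m}^{N-1}Z_n^*\le160+j_N-j_m.$$

Thus $i(N)\le j_N+161\le j_N+\ell$, which gives $W_{i(N)}\ge V_N/e$.

*(e) The Final Gap:* The events in (c) and (d) hold together with probability at least $\frac34(1-e^{-2})>\frac12$. On them, $w(N)$ is blind. Since $i(N)+\ell-1\le T$, Lemma 2(c) gives

$$F(w(N))-F^*\ge\frac L{C_0}\cdot\frac{\ell s_{i(N)}^2}{e}=\frac{\ell\,W_{i(N)}}{4eC_0\kappa}\ge\frac{V_N}{16e^2C_0^3}.$$

The probability is an average over the keys, so it is at least $1/2$ for some fixed choice of keys.

### F. Proofs of Corollaries 1 and 2

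By (7), it suffices to analyze $U_n=U_n^{[c]}$ for $c\in\{1/60,C_1\}$. We may assume $\kappa_0\ge2C_1$.

*Corollary 1:* Since $S_n\le K$ and $A_n^2\le KS_n$, we have $q(U)S_n/K\le R_n(U)\le KS_n$. Hence $U_n\to0$ if and only if $\Sigma_N\to\infty$.

In that case, $q(U_n)\le1/K$ eventually, and then $R_n(U_n)=q(U_n)S_n$. Recursion (4) becomes

$$\frac1{q(U_{n+1})}=\frac{\exp(c\theta q(U_n)S_n/\kappa)}{q(U_n)}=\frac1{q(U_n)}+(1+o(1))\frac{c\theta S_n}{\kappa}.$$

Summing gives $U_N=(1+o(1))(\psi^2/\delta)(\kappa/(c\theta\Sigma_N))^{1/\theta}$. Since $\theta\ge1$, we have $(c\theta)^{1/\theta}\asymp1$, which proves (9).

*Corollary 2:* Here $R_n=R$ does not depend on $n$, and

$$\frac1{R(U)}\asymp1+\frac{1}{\bar\rho\,Kq(U)(1+Kq(U))},\qquad e^{-2}R(U)\le R(U/e)\le R(U).$$

Each iteration lowers $\ln U_n$ by at most $1/2$. The number of iterations with $U_n\in(e^{-j-1}\Delta,e^{-j}\Delta]$ is therefore of order $\kappa/R(e^{-j}\Delta)$.

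We sum over the levels from $\Delta$ down to a constant multiple of $\epsilon$. The fraction above is of order $1/(K^2\bar\rho)$ while $q=1$. Once $q<1$, it grows geometrically with $j$, so its sum is of the order of its last term. This gives (10).

### G. Proof of Proposition 1

Fix a unit vector $v$. Let $\xi_k$ equal each of $\pm\psi\sqrt K\,v$ with probability $1/(2K)$, and $0$ otherwise. For at least one of the two signs, $\|g_k\|^2\ge K\psi^2$. Hence, given the past,

$$\mathbb E\max_k\|g_k\|^2\ge(1-e^{-1/2})K\psi^2\ge K\psi^2/3.$$

The map $\pi\mapsto\mathbb E\max_k\pi_k^2\|g_k\|^2$ is convex and symmetric, so uniform weights minimize it. The power limit therefore forces $\mathbb E[\mu^2]\ge\psi^2/(3K\rho)$. Since $\delta\le L$,

$$\bar G_{n+1}\ge\min_{\eta}\left\{(1-\delta\eta)^2\bar G_n+\frac{L\psi^2\eta^2}{6K\rho}\right\}=\left(\frac1{\bar G_n}+\frac{6\delta^2K\rho}{L\psi^2}\right)^{-1}.$$

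Iterating proves the proposition.
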